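\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\ZKL}{Z_{\mathtt{KL}}}

\title{A One-Point Obstruction in Diffusion-Based\\ Hypothesis Testing and Change-Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion-based detectors replace the log-likelihood ratio by a difference of Hyv\"arinen scores, weighted by a matrix-valued function. Moushegian, Banerjee and Tarokh proved that, for some pairs of distributions, no choice of weight recovers the log-likelihood ratio. Their proof solves a singular differential equation and evaluates the solution numerically. We prove the theorem by evaluating the two statistics at a single point. The proof works in every dimension and needs no integrability or decay condition on the weight. We also give a short argument for the Gaussian pair that they used, and short proofs of their performance guarantees.
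\end{abstract}

\section{Introduction}

To decide whether data come from a null distribution $P_\infty$ or an alternative $P_1$, one would ideally accumulate the log-likelihood ratio $\ZKL=\log(p_1/p_\infty)$. When only the scores $\nabla\log p_\infty$ and $\nabla\log p_1$ are available, one can accumulate a difference of Hyv\"arinen scores instead \citep{hyvarinen,wu}. \citet{mbt} weight these scores by a matrix-valued function $m$, which gives a large family of statistics $Z_m$.

Does this family always contain $\ZKL$? Their Theorem~5.3 says that it does not. We regard this as the main theorem of their paper: it limits what the method can achieve, and their other theorems are either direct calculations or adaptations of earlier arguments. Our purpose is to give it a proof of a few lines.

The idea is that every term of $Z_m$ contains a score or a first derivative of a score. At the mode of a density proportional to $e^{-a\|x\|^4}$, all of these vanish. For two such densities $Z_m(0)=0$, whatever $m$ is, while $\ZKL(0)$ is the logarithm of the ratio of their normalizing constants.

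\paragraph{Related Work}

The weighted divergence is due to \citet{barp}, and \citet{altamirano} used it for Bayesian change-point detection. The only earlier proof of the main theorem that we know is that of \citet{mbt}. They take $P_\infty=\mathcal N(0,1/4)$ and $P_1=\mathcal N(0,1)$ and read $Z_m=\ZKL$ as a differential equation for $m^2$. They solve it with an integrating factor, use finiteness of the divergence to fix the constant of integration, and check numerically that the solution takes a negative value. A further step treats non-square $m$, and continuity turns disagreement at a point into disagreement with positive probability. Our proof keeps only this last step.

It is well known that scores of Hyv\"arinen type are local and do not see normalizing constants \citep{parry}. One consequence is their blindness to the weights of isolated mixture components \citep{wenliang,zhang}. For disconnected supports, \citet{zhang} also note that an invertible change of variables, which they relate to the weighting of \citet{barp}, does not cure this blindness. Our proof applies the same principle at one point of a pair of smooth, everywhere positive densities. Quartic exponential densities appear in both \citet{wu} and \citet{mbt}, as examples of unnormalized models.

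\paragraph{Summary of Contributions}

\begin{enumerate}
\item We prove the main theorem by evaluation at one point, in every dimension and for every continuously differentiable $m$ (Theorem~\ref{thm:main}). The proof uses no other result of this paper or of \citet{mbt}.
\item We recover the conclusion for their Gaussian pair, and extend it to every variance ratio other than one, without solving a differential equation (Theorem~\ref{thm:gauss}).
\item For completeness, we give short proofs of their three performance guarantees (Theorem~\ref{thm:perf}). The probabilistic arguments there are classical, and we claim no novelty for them.
\end{enumerate}

\paragraph{Organization of Paper}

Section~\ref{sec:setting} fixes the definitions and assumptions. Section~\ref{sec:opt} states the main theorem and the Gaussian results, and Section~\ref{sec:perf} states the performance guarantees. All proofs are collected in Appendix~\ref{app:proofs}. We write $\PP_\infty,\E_\infty$ and $\PP_1,\E_1$ for probability and expectation when the observations are independent draws from $P_\infty$ and $P_1$, respectively.

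\section{Diffusion-Based Detection}
\label{sec:setting}

We begin with the setting of \citet{mbt}. Their hypotheses are split here into two groups, because our main proof needs only the first.

\begin{assumption}[Smoothness]
\label{as:smooth}
The distributions $P_\infty\ne P_1$ have positive, twice continuously differentiable densities $p_\infty,p_1$ on $\R^d$. The function $m:\R^d\to\R^{d\times w}$ is continuously differentiable, where $w\ge1$ is arbitrary.
\end{assumption}

Assumption~\ref{as:smooth} is in force throughout. We abbreviate $s_\infty=\nabla\log p_\infty$, $s_1=\nabla\log p_1$ and $A=mm^T$.

\begin{definition}[Diffusion Statistic and Divergence]
For a distribution $P$ with score $s=\nabla\log p$, the diffusion-Hyv\"arinen score is
\begin{equation}
\mathcal S_m(x,P)=\tfrac12\|m^T(x)s(x)\|^2+\nabla\cdot\big(A(x)s(x)\big).
\end{equation}
The diffusion statistic and the diffusion divergence are
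\begin{equation}
Z_m(x)=\mathcal S_m(x,P_\infty)-\mathcal S_m(x,P_1),\qquad
\D_m(P\|Q)=\tfrac12\int p\,\|m^T(\nabla\log p-\nabla\log q)\|^2\,dx.
\end{equation}
\end{definition}

The second group is imposed only where we say so.

\begin{assumption}[Regularity]
\label{as:reg}
(a) The functions $\|m^Ts_\infty\|$ and $\|m^Ts_1\|$ are square integrable under both distributions. (b) The fields $p_1As_\infty$ and $p_\infty As_1$ tend to zero as $\|x\|\to\infty$. (c) Both $\D_m(P_\infty\|P_1)$ and $\D_m(P_1\|P_\infty)$ are positive.
\end{assumption}

\section{Optimality of the Diffusion Statistic}
\label{sec:opt}

\subsection{The Main Theorem}

The following statement contains Theorem~5.3 of \citet{mbt}, which asserts the existence of one such pair, for weights that also satisfy Assumption~\ref{as:reg}.

\begin{theorem}[No Weight Recovers the Log-Likelihood Ratio]
\label{thm:main}
In every dimension $d\ge1$ there are distributions $P_\infty\ne P_1$ with positive smooth densities such that, for every $w\ge1$ and every continuously differentiable $m:\R^d\to\R^{d\times w}$,
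\begin{equation}
\label{eq:main}
\PP_\infty[Z_m(X)\ne\ZKL(X)]>0\qquad\text{and}\qquad\PP_1[Z_m(X)\ne\ZKL(X)]>0.
\end{equation}
One may take $p_\infty(x)\propto e^{-\|x\|^4}$ and $p_1(x)\propto e^{-16\|x\|^4}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

This pair has polynomial scores and rapidly decaying densities. Weights satisfying Assumption~\ref{as:reg} therefore exist for it, $m=I$ among them.

\begin{remark}
Both probabilities in \eqref{eq:main} can be made to exceed $1-\epsilon$, for all $m$ at once. Let $p_\infty$ be the standard normal density on $\R$ and let $p_1=(1+g)p_\infty$, where $g$ is smooth and odd, $|g|\le\frac12$, and $g=\frac12$ on $[\epsilon,\infty)$. On the open set $\{|x|>\epsilon\}$ the two scores coincide, so $Z_m=0$ there, while $\ZKL=\log(1\pm\frac12)\neq0$. Since $g$ is odd, the complement has the same probability under both distributions, and this is at most $2\epsilon/\sqrt{2\pi}<\epsilon$.
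\end{remark}

\subsection{Gaussian Distributions}

We next return to the examples of \citet{mbt}. Part (i) below is their Theorem~5.2. The case $\sigma=1/2$ of part (ii) is the pair in their proof of the main theorem.

\begin{theorem}[Gaussian Pairs]
\label{thm:gauss}
\leavevmode
\begin{enumerate}
\item[(i)] Let $P_\infty=\mathcal N(\mu_\infty,V)$ and $P_1=\mathcal N(\mu_1,V)$ with $V$ positive definite. Then $Z_m=\ZKL$ for $m=V^{1/2}$.
\item[(ii)] Let $P_\infty=\mathcal N(0,\sigma^2)$ and $P_1=\mathcal N(0,1)$ with $\sigma>0$, $\sigma\ne1$. Then \eqref{eq:main} holds for every $m$ satisfying Assumption~\ref{as:reg}(b).
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

\section{Properties of the Test and the Stopping Rule}
\label{sec:perf}

We now turn to the performance of the detectors built from $Z_m$. Assumption~\ref{as:reg} is imposed in this section.

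\begin{definition}[Test and Stopping Rule]
Let $W_0=0$ and $W_n=\sum_{i=1}^nZ_m(X_i)$. The test with thresholds $(c_n)$ rejects $P_\infty$ when $W_n\ge c_n$. Its error probabilities are $\alpha_n=\PP_\infty[W_n\ge c_n]$ and $\beta_n=\PP_1[W_n<c_n]$. The stopping rule with threshold $c>0$ is
\begin{equation}
\tau^c=\inf\{n\ge1:Y_n\ge c\},\qquad\text{where}\quad Y_0=0,\quad Y_n=\max\big(0,Y_{n-1}+Z_m(X_n)\big).
\end{equation}
Its worst-case average detection delay is
\begin{equation}
\mathcal L_{\mathtt{WADD}}(\tau^c)=\sup_{\nu\ge1}\esssup\E_\nu\big[(\tau^c-\nu+1)^+\mid X_1,\dots,X_{\nu-1}\big],
\end{equation}
where under $\E_\nu$ the observations are independent, with law $P_\infty$ before time $\nu$ and $P_1$ from then on.
\end{definition}

The analysis of \citet{mbt} takes for granted that the means of $Z_m$ exist. We state this hypothesis where it is used. Here \emph{exists} means only that the positive or the negative part is integrable.

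\begin{lemma}[Drifts]
\label{lem:drift}
Each of the following identities holds whenever the expectation in it exists:
\begin{equation}
\E_1[Z_m(X)]=\D_m(P_1\|P_\infty)<\infty,\qquad\E_\infty[Z_m(X)]=-\D_m(P_\infty\|P_1)>-\infty.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:drift}.
\end{proof}

The three parts of the next result correspond to Theorems~4.11--4.13 of \citet{mbt}.

\begin{theorem}[Error Exponent, Average Run Length and Detection Delay]
\label{thm:perf}
\leavevmode
\begin{enumerate}
\item[(i)] If $\E_\infty[Z_m(X)]$ exists and $\E_1[e^{-Z_m(X)}]\le1$, then there are thresholds for which $\alpha_n\to0$ and $-\limsup_n n^{-1}\log\beta_n\ge\D_m(P_\infty\|P_1)$.
\item[(ii)] If $\E_\infty[e^{Z_m(X)}]\le1$, then $\E_\infty[\tau^c]\ge e^c$.
\item[(iii)] If $\E_1[Z_m(X)]$ exists, then $\mathcal L_{\mathtt{WADD}}(\tau^c)/c\to1/\D_m(P_1\|P_\infty)$ as $c\to\infty$.
\end{enumerate}
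\end{theorem}
\begin{proof}
See Appendix~\ref{app:perf}.
\end{proof}

\section{Conclusion}

A weight has no effect at a point where both scores vanish together with their first derivatives. If the two densities differ at such a point, then no diffusion statistic equals the log-likelihood ratio. A quartic exponential density and a rescaled copy of it have such a point at their common mode, and this proves the main theorem of \citet{mbt}.

\appendix

\section{Proofs of Theorems and Lemmas}
\label{app:proofs}

\subsection{The Main Theorem}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p_\infty(x)=Ce^{-\|x\|^4}$, where $C$ is the normalizing constant, and let $p_1(x)=2^dp_\infty(2x)$. The scores $-4\|x\|^2x$ and $-64\|x\|^2x$ vanish at the origin, and so do their first derivatives. By the product rule, for either distribution $P$ with score $s$,
\[
\mathcal S_m(\cdot,P)=\tfrac12s^TAs+\sum_{i,j}\big((\partial_iA_{ij})\,(s)_j+A_{ij}\,\partial_i(s)_j\big),
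\]
and every term on the right is zero at the origin. Hence, for every $m$,
\[
Z_m(0)=0\ne d\log2=\ZKL(0).
\]
Both statistics are continuous, so they differ on a ball around the origin. Both densities are positive, so this ball has positive probability under each.
\end{proof}

\subsection{Gaussian Distributions}
\label{app:gauss}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
(i) The score of $P=\mathcal N(\mu,V)$ is $-V^{-1}(x-\mu)$. With $A=V$ we get $\mathcal S_m(x,P)=\frac12(x-\mu)^TV^{-1}(x-\mu)-d$. This is $-\log p(x)$ plus a constant that does not depend on $\mu$.

(ii) Here $A=mm^T$ is a scalar function, for any $w$. Let $\rho=\sqrt{p_\infty p_1}$. Since $\rho'=\frac12(s_\infty+s_1)\rho$, the product rule gives
\begin{equation}
\label{eq:exact}
\rho Z_m=\big(\rho A\,(s_\infty-s_1)\big)'.
\end{equation}
Both scores are nonzero multiples of $x$, so Assumption~\ref{as:reg}(b) gives $|\rho Ax|=\sqrt{|p_\infty Ax|\,|p_1Ax|}\to0$ as $|x|\to\infty$. Thus $\rho A(s_\infty-s_1)$ tends to zero at $\pm\infty$.

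If either probability in \eqref{eq:main} were zero, then $Z_m=\ZKL$ everywhere by continuity, and integrating \eqref{eq:exact} would give $\int\rho\ZKL\,dx=0$. But $\rho$ is proportional to the centered normal density of variance $2/(\sigma^{-2}+1)$, and $\ZKL(x)=\log\sigma+\frac12(\sigma^{-2}-1)x^2$. With $t=\log\sigma\ne0$,
\[
\frac{\int\rho\ZKL\,dx}{\int\rho\,dx}=\log\sigma+\frac{\sigma^{-2}-1}{\sigma^{-2}+1}=t-\tanh t\ne0.\qedhere
\]
\end{proof}

\subsection{Drifts}
\label{app:drift}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
This is the integration by parts of \citet{hyvarinen}, with a cutoff to justify it in every dimension. Exchanging the two distributions changes the sign of $Z_m$, so it suffices to prove the first identity. For $F=p_1A(s_\infty-s_1)$, the product rule gives
\[
\nabla\cdot F=p_1Z_m-\tfrac12p_1\|m^T(s_\infty-s_1)\|^2.
\]
The last term is integrable by Assumption~\ref{as:reg}(a). Hence $\int\nabla\cdot F$ exists, and we must show that it is zero.

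Fix a smooth $\chi:\R\to[0,1]$ that equals one near $0$ and vanishes outside $[-1,1]$. Put
\[
h_{k,r}(x)=\chi\Big(\frac{\log p_\infty(x)}{k}\Big)\,\chi\Big(\frac{\log p_1(x)}{k}\Big)\,\chi\Big(\frac{\|x\|}{r}\Big),
\]
and let $U_k$ be the set where both densities lie in $[e^{-k},e^k]$. Since $h_{k,r}$ has compact support,
\[
\Big|\int h_{k,r}\,\nabla\cdot F\Big|=\Big|\int F^T\nabla h_{k,r}\Big|
\le\sup|\chi'|\,\Big(\frac1k\int\big(|F^Ts_\infty|+|F^Ts_1|\big)+\frac1r\int_{U_k}\|F\|\Big).
\]
The first integral on the right is finite by Assumption~\ref{as:reg}(a) and the Cauchy--Schwarz inequality. The second is finite because $U_k$ has volume at most $e^k$, and $F=p_1As_\infty-(p_1/p_\infty)\,p_\infty As_1$ is bounded on $U_k$ by Assumption~\ref{as:reg}(b).

We may therefore choose $r_k\to\infty$ so that $\int h_{k,r_k}\nabla\cdot F\to0$. The functions $h_{k,r_k}$ take values in $[0,1]$ and tend to one pointwise. One of the positive and negative parts of $\nabla\cdot F$ is integrable, so Fatou's lemma shows that the other is too. Dominated convergence now gives $\int\nabla\cdot F=0$.
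\end{proof}

\subsection{Performance Guarantees}
\label{app:perf}

\begin{proof}[Proof of Theorem~\ref{thm:perf}]
(i) As in \citet{mbt}, we follow the direct half of the Chernoff--Stein lemma \citep{cover}. Let $D=\D_m(P_\infty\|P_1)$. By Lemma~\ref{lem:drift} and the law of large numbers, $W_n/n\to-D$ in $\PP_\infty$-probability. Hence, if $\delta_n\downarrow0$ slowly enough, the thresholds $c_n=n(\delta_n-D)$ give $\alpha_n\to0$. By Markov's inequality, $\beta_n\le e^{c_n}\E_1[e^{-W_n}]\le e^{n(\delta_n-D)}$.

\medskip
(ii) We use the standard comparison with the Shiryaev--Roberts statistic \citep[Chapter~8]{tnb}. Write $\tau=\tau^c$, and assume $\E_\infty[\tau]<\infty$, since otherwise there is nothing to prove. Let $R_0=0$ and $R_n=(1+R_{n-1})e^{Z_m(X_n)}$. By induction $e^{Y_n}\le\max(1,R_n)$, so $R_\tau\ge e^c$. Under $\PP_\infty$ the process $R_n-n$ is a supermartingale. Stopping it at $\tau\wedge n$ gives
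\[
e^c\,\PP_\infty[\tau\le n]\le\E_\infty[R_{\tau\wedge n}]\le\E_\infty[\tau],
\]
and we let $n\to\infty$.

\medskip
(iii) We follow the usual proof of the elementary renewal theorem \citep{gut}, which needs no second moment. The recursion for $Y_n$ is monotone in its starting value, and $Y_{\nu-1}\ge0$. Resetting $Y_{\nu-1}$ to zero can therefore only delay the alarm. The worst case is thus $\nu=1$, and $\mathcal L_{\mathtt{WADD}}(\tau)=\E_1[\tau]$. By Lemma~\ref{lem:drift} and Assumption~\ref{as:reg}(c), the increments have mean $\mu=\D_m(P_1\|P_\infty)\in(0,\infty)$ under $\PP_1$.

For the upper bound, take $b>0$ so large that $\mu_b=\E_1[\min(Z_m(X),b)]>0$. Since $W_k\le Y_k<c$ for $k<\tau$, Wald's identity for the bounded stopping time $\tau\wedge n$ gives
\[
\mu_b\,\E_1[\tau\wedge n]=\E_1\Big[\sum_{i=1}^{\tau\wedge n}\min(Z_m(X_i),b)\Big]\le c+b.
\]
Letting $n$, then $c$, then $b$ tend to infinity yields $\limsup_{c\to\infty}\E_1[\tau]/c\le1/\mu$.

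For the lower bound, note that $Y_n=W_n-\min_{0\le k\le n}W_k$. By the strong law of large numbers, almost surely $W_n/n\to\mu$, so the minimum stays bounded and $Y_n/n\to\mu$. On this event $\tau$ is finite for every $c$ and tends to infinity with $c$, so $c/\tau\le Y_\tau/\tau\to\mu$. Fatou's lemma gives $\liminf_{c\to\infty}\E_1[\tau]/c\ge1/\mu$.
\end{proof}

\end{document}
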